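\documentclass[preprint]{revtex4}

\usepackage{amsmath,amssymb}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}{\par\noindent\emph{Proof.}\ }{\hfill$\square$\par\medskip}

\begin{document}

\title{The change-of-measure analysis of an associative memory model storing extensively many finite limit cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, rigorous proof is given of the effective single-spin equations that Mimura, Kawamura and Okada obtained from a path integral for a network storing extensively many limit cycles of fixed length $l$.
It covers binary random patterns, an initial state correlated with one pattern, any fixed number of time steps and any temperature $T\ge0$. At $T=0$ the response of the network is understood as the limit $T\downarrow0$.
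We add a weak Gaussian noise and absorb into it the output of one spin.
The retarded self-interaction then appears as the shift of a Gaussian mean, and two linear recursions determine both this self-interaction and the covariance of the crosstalk noise.
No saddle point, expansion of the trajectories or comparison with Gaussian patterns is used.
\par
For the stationary state at $T=0$ we keep the assumptions of the original work: time-translation invariance, periodicity and the Maxwell construction.
Under them, the stationary state equations follow by summing a geometric series, and they agree with the signal-to-noise analysis.
The storage capacity defined by these equations increases strictly with $l$ and converges exponentially fast. Numerically it runs from $0.138$ to $0.269$.
\end{abstract}

\maketitle

\section{Introduction}

The recall process of a correlation-type associative memory \cite{hopfield} is hard to analyze near saturation, because the output of each spin passes through the network and returns to it.
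The signal-to-noise analysis \cite{amari,shiino} deals with this by postulating a Gaussian law for the crosstalk noise, whereas the path-integral method keeps the whole feedback.
Gardner et al used the latter for the Hopfield model \cite{gardner}.
D\"uring et al used it for one infinitely long sequence, where the feedback disappears \cite{during}, and Kawamura and Okada worked out the transients of that model \cite{kawamura}.

Mimura, Kawamura and Okada connected the two cases by storing extensively many cycles of $l$ steps \cite{mko}.
Their result has two parts.
The first reduces the transient dynamics to one spin with colored Gaussian noise and a retarded self-interaction.
The second deduces, under the Maxwell construction ansatz, stationary state equations at $T=0$ that coincide with those of the self-consistent signal-to-noise analysis (SCSNA).
The first part comes from a formal saddle point in ten families of variables, with self-averaging and the condensation of a single pattern assumed.
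The second uses a transformation of the spins, approximately commuting Toeplitz matrices and a Fourier transformation.
Aguilera and De Martino recently extended the path-integral calculation to more general attractors \cite{aguilera}.

Equations of this kind can also be found by the dynamical cavity method \cite{mpv}; recent examples at the physical level of rigor are Refs.~\cite{clark,szamel}.
Mathematical proofs exist for general first-order iterations with Lipschitz nonlinearities.
One route conditions a Gaussian matrix on the past of the iteration \cite{bolthausen,bm,cmw}, and then needs a universality theorem to reach binary entries \cite{blm,chenlam}.
Leave-one-out arguments give another \cite{bhx,han}.
Closest to the present work, Dandi et al made the cavity method itself rigorous \cite{dandi}.
They expand the trajectories in the matrix entries, bound derivatives of all orders by induction, and apply a Lindeberg replacement.
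These theorems cover a much wider class of iterations than we consider, although the sign function requires an additional approximation.

In this paper, we prove the result of Ref.~\cite{mko} without these tools.
If the local fields contain a weak Gaussian noise, the influence of one spin on all the others can be absorbed exactly into that noise.
The price is a likelihood ratio whose exponent is linear in the path of the spin.
The central limit theorem for independent signs and the completion of a square then give the effective spin.
Its parameters are site averages, so the symmetry between sites closes the equations and proves self-averaging at the same time.
The only estimate needed on the spectrum of the pattern matrix is an elementary bound on its norm.

The ingredients have precedents.
Girsanov's formula underlies the work of Ben Arous and Guionnet on spin-glass dynamics \cite{bag} and the universality theorem of Dembo et al \cite{dlz}, where it is applied to the whole interaction.
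The shift of a Gaussian limit by a likelihood ratio is Le Cam's third lemma \cite{vdv}, and Mordecki et al use contiguity for cavity arguments in equilibrium \cite{mordecki}.
Ben Arous et al close dynamical equations through site averages of spins, fields and noise \cite{badg}.
We remove the added noise by counting threshold crossings, as Ranasinghe et al do for discontinuous message passing \cite{ranasinghe}.
What we contribute is their combination into a self-contained proof based on one cavity spin.

We also shorten the stationary analysis.
An exact selection rule modulo $l$ brings the self-interaction into the form to which the Maxwell construction applies, and the noise variance becomes a geometric series.
As in Ref.~\cite{mko}, stationarity, periodicity and the Maxwell construction are hypotheses of this second part.

\section{Definitions}

The network has $N$ spins $\sigma_i=\pm1$ and stores $p/l$ cycles of $l$ patterns each.
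We let $N\to\infty$ with $l\ge1$ fixed and $p/N\to\alpha\in(0,\infty)$.
The components $\xi_i^{\nu,\mu}$ are independent unbiased signs.
The index $\mu$ is read modulo $l$, and $\equiv$ always denotes congruence modulo $l$.
The couplings, including the diagonal ones, and the local fields are
\begin{equation}
J_{ij}=\frac1N\sum_{\nu=1}^{p/l}\sum_{\mu=1}^{l}\xi_i^{\nu,\mu+1}\xi_j^{\nu,\mu},
\qquad
h_i(s)=\sum_{j=1}^NJ_{ij}\sigma_j(s)+\theta_i(s).
\end{equation}
All spins are updated in parallel, and $\sigma_i(s+1)=\pm1$ with probability $\frac12[1\pm\tanh\beta h_i(s)]$, where $\beta=1/T$.
We realize this rule as
\begin{equation}
\sigma_i(s+1)=\sgn[h_i(s)+T\zeta_i(s)],
\label{eq:dyn}
\end{equation}
with independent variables $\zeta_i(s)$ of density $1/(2\cosh^2\zeta)$ and $\sgn0=1$.
This form includes $T=0$.
Initially, the products $\xi_i^{1,0}\sigma_i(0)$ are independent signs of mean $m_0\in[-1,1]$, independent of the patterns and of $\zeta$.

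Times run over $0,\dots,t$, with $t$ arbitrary but fixed.
The order parameters of the finite network are
\begin{gather}
m_N(s)=\frac1N\sum_i\xi_i^{1,s}\sigma_i(s),\qquad
C_N(s,s')=\frac1N\sum_i\sigma_i(s)\sigma_i(s'),\\
G_N(s,s')=\frac1N\sum_i\frac{\partial\,\E[\sigma_i(s)\mid\xi]}{\partial\theta_i(s')}\qquad(T>0),
\end{gather}
all evaluated at a uniform external field $\theta_i(s)=\theta(s)$.
We write $\sigma_i$ for the path of spin $i$, and $\omega_i=((\xi_i^{1,\mu})_\mu,\sigma_i(0),(\zeta_i(s))_s)$ for its local data.
A dagger denotes the transpose, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm.

\section{Change-of-measure analysis}

We first describe the effective spin.
Let $\omega=((\xi^\mu)_\mu,\sigma(0),(\zeta(s))_s)$ have the law of $\omega_i$.
Let $v$ and $g$ be centered Gaussian vectors indexed by time, with covariances $R$ and $\mathbf 1$, and let $\omega,v,g$ be independent. Put
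\begin{equation}
\begin{split}
\sigma(s+1)&=\sgn X(s),\\
X(s)&=\xi^{s+1}m(s)+\theta(s)+\sqrt\alpha\,v(s)+(\Gamma\sigma)(s)+T\zeta(s)+\epsilon g(s).
\end{split}
\label{eq:eff}
\end{equation}
The network corresponds to $\epsilon=0$; positive $\epsilon$ is a tool of the proof.
With $\av{\cdot}$ denoting the average over this process, the self-consistency conditions are
\begin{gather}
m(s)=\av{\xi^s\sigma(s)},\quad
C(s,s')=\av{\sigma(s)\sigma(s')},\quad
G(s,s')=\frac{\partial\av{\sigma(s)}}{\partial\theta(s')},
\label{eq:op}\\
\Gamma=\alpha\sum_{n\equiv-1}G^n,\qquad
R=\sum_{n\equiv n'}G^nC(G^\dagger)^{n'} .
\label{eq:ker}
\end{gather}
Here $n,n'\ge0$, and the derivative is taken at fixed $m,R,\Gamma$.
The sums are finite because $G$ is strictly lower triangular.
Summing over roots of unity, and grouping $n,n'$ by their common residue, we can rewrite (\ref{eq:ker}) as
\[
\Gamma=\frac\alpha l\sum_{\mu=0}^{l-1}e^{2\pi i\mu/l}[\mathbf 1-e^{2\pi i\mu/l}G]^{-1},\qquad
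R=\sum_{a=0}^{l-1}B_aCB_a^\dagger,\quad B_a=\sum_{j\ge0}G^{jl+a}.
\]
Thus, for $\epsilon=0$ and after averaging over $\zeta$, these are the equations of Ref.~\cite{mko}.

\begin{lemma}\label{lem:eff}
Let $T,\epsilon\ge0$.

(a) Equations (\ref{eq:eff})--(\ref{eq:ker}) have exactly one solution. The same holds for $C$ and $G$ if the sequence $m$ in (\ref{eq:eff}) is prescribed. The solution, and $\av{f(\omega,\sigma)}$ for bounded $f$, are continuous in $(T,\epsilon)$.

(b) (Selection rule.) $G(s,s')=0$ unless $s'\equiv s-1$; $\Gamma(s,s')=0$ unless $s'\equiv s+1$; and $\av{\xi^\mu\sigma(s)}=0$ unless $\mu\equiv s$.

(c) $\Prb(|X(s)|\le\delta)\le c\delta$ for all $\delta>0$, with $c$ independent of $\epsilon\in[0,1]$.
\end{lemma}

\begin{pf}
(a) Suppose that $m,C,G$ are determined and continuous up to time $s$, with $C$ positive definite. This is true for $s=0$.
Up to time $s$, the matrices $\Gamma$ and $R$ are polynomials in these data, and $R\ge B_0CB_0^\dagger>0$ because $B_0$ is invertible.
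Given $\omega$ and $g$, each path $\sigma(1),\dots,\sigma(s+1)$ occurs when the nondegenerate Gaussian vector $(v(0),\dots,v(s))$ lies in a translated orthant.
The probability of this event is positive.
The probability and its $\theta$-derivatives are continuous in $R$ and in the translation, and are bounded uniformly in the translation, locally uniformly in $R$.
Averaging over $\omega$ and $g$ determines $m,C,G$ and the averages of $f$ up to time $s+1$, continuously.
Since every path has positive probability given $\sigma(0)$, the matrix $C$ remains positive definite.

(b) We claim that, at fixed $m,R,\Gamma$, the spin $\sigma(s)$ involves $\xi^\mu$ only for $\mu\equiv s$, and $\theta(s')$ only for $s'\equiv s-1$.
This holds for $\sigma(0)$, which is $\xi^0$ times an independent sign.
If it holds up to time $s$, then up to that time $G$ has only lags $\equiv1$.
Hence $G^n$ has only lags $\equiv n$, and $\Gamma$ only lags $\equiv-1$.
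So $X(s)$ contains only spins $\sigma(s')$ with $s'\equiv s+1$, which proves the claim at $s+1$. All three assertions follow.

(c) The term $(\Gamma\sigma)(s)$ takes at most $2^{s+1}$ values.
The rest of $X(s)$ has a density bounded by $[2\pi\alpha R(s,s)]^{-1/2}$, and $R(s,s)$ is positive and continuous in $\epsilon$.
\end{pf}

\begin{theorem}\label{thm:dyn}
Fix $l$, $\alpha>0$, $T\ge0$, $m_0$, $\theta$ and $t$, and take $\epsilon=0$ in (\ref{eq:eff}).
For every bounded continuous $f$, the network (\ref{eq:dyn}) satisfies
\begin{equation}
\frac1N\sum_if(\omega_i,\sigma_i)\longrightarrow\av{f(\omega,\sigma)}
\label{eq:lln}
\end{equation}
in probability as $N\to\infty$.
In the same sense, $m_N\to m$ and $C_N\to C$, and the overlaps at time $s$ with all patterns other than $\xi^{1,s}$ tend to zero uniformly.
For $T>0$ also $G_N\to G$, and $G$ at $T=0$ is the limit of these responses as $T\downarrow0$.
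\end{theorem}

The proof is in Appendix \ref{app:proof}. Its mechanism is as follows.
We follow $l$ crosstalk fields, in which the patterns are advanced by $k=0,\dots,l-1$ steps.
The change of measure shows that the $k$th field at one site is a Gaussian vector plus a linear reaction $\Gamma_k\sigma$.
Correlating this field with the added noise and with the spin gives
\begin{equation}
\Gamma_k=\alpha\delta_{k\equiv0}\mathbf 1+\Gamma_{k+1}G,\qquad
Q_k=GQ_{k-1}+C\Gamma_k^\dagger,
\label{eq:rec}
\end{equation}
where the $Q_k$ are the covariances of the Gaussian parts.
Iteration yields $\Gamma_1=\Gamma$ and $Q_0=\alpha R$.

\section{The stationary state}

We now put $T=\epsilon=0$ and evaluate all quantities at $\theta=0$.
Reference \cite{mko} makes three assumptions, of which the first two are these.
\begin{itemize}
\item[(S1)] The transient is discarded. Times in (\ref{eq:eff})--(\ref{eq:ker}) run over all integers, with absolutely convergent sums. The overlap $m$ is constant, and $C$ and $G$ depend only on $s-s'$.
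\item[(S2)] The spin is periodic: $\sigma(s+l)=\sigma(s)$.
\end{itemize}
The selection rule holds at all finite times, so it passes to any long-time limit of the kernels.
By (S2), every spin that it allows in $(\Gamma\sigma)(s)$ equals $\sigma(s+1)$.
Equation (\ref{eq:eff}) therefore becomes
\begin{equation}
\sigma(s+1)=\sgn[\bar h(s)+\gamma\,\sigma(s+1)],\qquad
\bar h(s)=\xi^{s+1}m+\theta(s)+\sqrt\alpha\,v(s),
\label{eq:scalar}
\end{equation}
with $\gamma=\sum_{s'}\Gamma(s,s')$.
Both signs solve this equation when $|\bar h(s)|<\gamma$. The third assumption chooses between them.
\begin{itemize}
\item[(S3)] (Maxwell construction.) The spin obeys $\sigma(s+1)=\sgn\bar h(s)$, and the averages and the response in (\ref{eq:op}) are computed from this rule.
\end{itemize}

\begin{theorem}\label{thm:stat}
Under (S1)--(S3), the quantities $m$, $U=G(s+1,s)$ and $\rho=R(s,s)$ satisfy $0\le U<1$ and
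\begin{equation}
m=\erf\Bigl(\frac m{\sqrt{2\alpha\rho}}\Bigr),\qquad
U=\sqrt{\frac2{\pi\alpha\rho}}\,e^{-m^2/(2\alpha\rho)},\qquad
\rho=\frac{1-U^{2l}}{(1-U^2)(1-U^l)^2},
\label{eq:stat}
\end{equation}
where $\erf y=(2/\sqrt\pi)\int_0^ye^{-u^2}du$. Moreover, $\gamma=\alpha U^{l-1}/(1-U^l)$.
Conversely, every solution of (\ref{eq:stat}) with $U<1$ comes from a process satisfying (S1)--(S3).
\end{theorem}

\begin{pf}
By (S3), the spin $\sigma(s+1)$ depends on the external field only through $\theta(s)$, and is nondecreasing in it.
Hence $G^n(s,s')=U^n\delta_{s-s',n}$ with $U\ge0$.
By (S2), $C(s-n,s-n')=1$ whenever $n\equiv n'$.
These are the only entries of $C$ that occur in $R(s,s)$, so
\[
\rho=\sum_{n\equiv n'}U^{n+n'}=\sum_{a=0}^{l-1}\Bigl(\frac{U^a}{1-U^l}\Bigr)^2,
\qquad
\gamma=\alpha\sum_{n\equiv-1}U^n,
\]
and convergence forces $U<1$.
This gives the stated values of $\rho$ and $\gamma$.
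Given $\xi^{s+1}$, the field $\bar h(s)$ is Gaussian with mean $\xi^{s+1}m$ and variance $\alpha\rho>0$.
The equation for $m$ is the average of $\xi^{s+1}\sgn\bar h(s)$, and $U$ is twice the density of $\bar h(s)$ at zero.

For the converse, take $v(0),\dots,v(l-1)$ independent, centered Gaussian with variance $\rho$. Extend them periodically and define $\sigma$ by (S3).
This reproduces $m$ and $U$, and gives $C(s,s')=\delta_{s\equiv s'}$.
Then (\ref{eq:ker}) returns $R=\rho C$, which is the covariance of $v$.
Equation (\ref{eq:scalar}) holds because $\gamma\ge0$.
\end{pf}

Equations (\ref{eq:stat}) and the value of $\gamma$ are those of the SCSNA (see Appendix \ref{app:sn}).

The storage capacity $\alpha_c(l)$ is the largest $\alpha$ for which (\ref{eq:stat}) has a solution with $m>0$.
These solutions are parametrized by $y=m/\sqrt{2\alpha\rho}>0$:
\begin{equation}
m=\erf y,\qquad
U=\frac{2ye^{-y^2}}{\sqrt\pi\,\erf y}\in(0,1),\qquad
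\alpha=\frac{(\erf y)^2}{2y^2}\,(1-U^2)\,\frac{1-U^l}{1+U^l}.
\label{eq:cap}
\end{equation}
The last expression tends to zero as $y\to0$ and as $y\to\infty$, so its maximum $\alpha_c(l)$ is attained.
Only the final factor depends on $l$, and it increases strictly to $1$.
Therefore $\alpha_c(l)$ is strictly increasing.
Let $\alpha_c(\infty)$ be the maximum with that factor omitted, and let $U_*<1$ be the value of $U$ at a maximizer. Evaluating (\ref{eq:cap}) there gives
\begin{equation}
(1-2U_*^{\,l})\,\alpha_c(\infty)\le\alpha_c(l)<\alpha_c(\infty).
\end{equation}
Numerical maximization gives the known values $\alpha_c(1)\simeq0.138$ \cite{ags} and $\alpha_c(\infty)\simeq0.269$ \cite{during}, with $U_*\simeq0.51$.
At $l=10$ the relative gap is thus below $0.3\%$, which accounts for the saturation reported in Ref.~\cite{mko}.

\section{Conclusions}

We proved the effective single-spin equations of the finite-step sequence processing model for any fixed number of time steps and any $T\ge0$, starting from a state correlated with one pattern.
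Self-averaging and the condensation of a single pattern at each time came out of the proof.
The self-interaction arose from a Gaussian change of measure, and both kernels from the recursions (\ref{eq:rec}).

At $T=0$, under stationarity, periodicity and the Maxwell construction, a geometric series gave the stationary state equations, and from them the monotone convergence of the storage capacity.
Whether the long-time dynamics satisfies these three assumptions is a separate question, which neither Ref.~\cite{mko} nor this paper settles.

\appendix

\section{Proof of the order parameter equations}\label{app:proof}

The $p\times N$ matrix $\xi$ of all patterns satisfies $\Prb(\|\xi\|>2r)\le9^{p+N}e^{-r^2/2}$.
Indeed, the two unit spheres have $\frac14$-nets with at most $9^p$ and $9^N$ points, $\|\xi\|$ is at most twice the maximum of the bilinear form on these nets, and Hoeffding's inequality applies to each pair of points.
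Consequently,
\begin{equation}
\sup_N\E\bigl(\|\xi\|/\sqrt N\bigr)^4<\infty .
\label{eq:norm}
\end{equation}
Our other tool is Girsanov's formula in discrete time.

\begin{lemma}\label{lem:shift}
Let $g(0),\dots,g(t)$ be independent standard Gaussian vectors in $\mathbb R^N$, independent of some data $\mathcal D$.
Let $d(s)\in\mathbb R^N$ be a function of $\mathcal D$ and $g(0),\dots,g(s-1)$. Put
\[
\tilde g=g+d,\qquad
L=\exp\sum_s\bigl[d(s)\cdot\tilde g(s)-\tfrac12|d(s)|^2\bigr],\qquad
d\tilde\Prb=L^{-1}d\Prb .
\]
Then $(\mathcal D,\tilde g)$ has the same law under $\tilde\Prb$ as $(\mathcal D,g)$ has under $\Prb$.
If $\sum_s|d(s)|^2\le\Delta$ on an event $E$, then
\begin{equation}
\Prb(E)^2\le e^\Delta\,\tilde\Prb(E),\qquad \tilde\Prb(E)^2\le e^\Delta\,\Prb(E).
\label{eq:contig}
\end{equation}
\end{lemma}

\begin{pf}
The standard Gaussian density at $g$, multiplied by $L^{-1}$, is the same density at $\tilde g$.
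Given $\mathcal D$, the map $g\mapsto\tilde g$ consists of successive translations, so it preserves Lebesgue measure. This proves the first assertion.
Next, $M_\lambda=\exp\sum_s[\lambda d(s)\cdot g(s)-\frac12\lambda^2|d(s)|^2]$ has mean one, by successive integration.
On $E$ we have $L\le e^\Delta M_1$ and $L^{-2}\le e^\Delta M_{-2}$.
Insert these in the Cauchy--Schwarz inequalities $\Prb(E)^2\le\tilde\Prb(E)\,\E[L1_E]$ and $\tilde\Prb(E)^2\le\Prb(E)\,\E[L^{-2}1_E]$.
\end{pf}

Let $A$ be the $(p-l)\times N$ matrix with entries $\xi_i^{\nu,\mu}/\sqrt N$, $\nu\ge2$, and let $a_i$ be its columns.
Let $S$ advance $\mu$ by one in every cycle.
Then $S$ is orthogonal, $S^l=\mathbf 1$, and $A^\dagger SA$ is the contribution of the cycles $\nu\ge2$ to $J$.

Fix $\epsilon\in(0,1]$. Let $m_\epsilon$ and $\av{\cdot}_\epsilon$ refer to the solution in Lemma \ref{lem:eff}.
In the first three steps below, $\sigma$ denotes the following auxiliary network, which has the same initial state as (\ref{eq:dyn}):
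\begin{equation}
\begin{gathered}
\sigma_i(s+1)=\sgn X_i(s),\qquad X_i(s)=x_i^1(s)+b_i(s)+\epsilon g_i(s),\\
x^k(s)=A^\dagger S^kA\sigma(s),\qquad
b_i(s)=\xi_i^{1,s+1}m_\epsilon(s)+\theta(s)+T\zeta_i(s).
\end{gathered}
\label{eq:aux}
\end{equation}
The index $k$ is read modulo $l$, and the $g_i(s)$ are new independent standard Gaussian variables.
We use Lemma \ref{lem:shift} with $\mathcal D=(A,\omega_1,\dots,\omega_N)$.

\subsection{The non-condensed overlaps}

Put $m^{\nu,\mu}(s)=N^{-1}\sum_i\xi_i^{\nu,\mu}\sigma_i(s)$ and $m^*(s)=\max_{\nu\ge2,\,\mu}|m^{\nu,\mu}(s)|$. We show that
\begin{equation}
m^*(s)\to0\quad\text{in probability.}
\label{eq:small}
\end{equation}
Fix $s$ and $\nu\ge2$. Absorb cycle $\nu$ into the noise by taking $\epsilon d_i(r)=\sum_\mu\xi_i^{\nu,\mu+1}m^{\nu,\mu}(r)$ for $r<s$, and $d(r)=0$ otherwise.
Then $\sigma(s)$ is a function of $\tilde g$ and of the data outside cycle $\nu$.
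Under $\tilde\Prb$ it is independent of that cycle, so Hoeffding's inequality gives $\tilde\Prb(|m^{\nu,\mu}(s)|>\delta)\le2e^{-N\delta^2/2}$.
By (\ref{eq:contig}) and a union bound,
\[
\Prb\bigl(m^*(s)>\delta,\ m^*(r)\le\eta\text{ for all }r<s\bigr)
\le\sqrt2\,p\,\exp\Bigl[N\Bigl(\frac{sl^2\eta^2}{2\epsilon^2}-\frac{\delta^2}4\Bigr)\Bigr].
\]
For small $\eta>0$ this tends to zero, and (\ref{eq:small}) follows by induction on $s$.

\subsection{The law of one spin}

Fix a bounded continuous $f$, and write $Z_i=(\omega_i,g_i,\sigma_i,(x_i^k)_k)$.
Let $\Theta_N=N^{-1}\sum_i\phi(Z_i)$ be the finite list of site averages
\begin{equation}
\begin{gathered}
Q_k(s,s')=\frac1N\sum_i\sigma_i(s)x_i^k(s'),\qquad
K_k(s,s')=\frac1{N\epsilon}\sum_ix_i^k(s)g_i(s'),\\
F=\frac1N\sum_if(\omega_i,\sigma_i).
\end{gathered}
\label{eq:theta}
\end{equation}
The sites are exchangeable, so $\E\,x_1^k(s)^2\le\E\|A\|^4$.
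By (\ref{eq:norm}) and H\"older's inequality, $\phi(Z_1)$ and $\Theta_N$ are bounded in $L^{3/2}$.
For $s'\ge s$ the vector $g(s')$ is independent of $x^k(s)$, and so $\E K_k(s,s')^2=O(1/N)$.

\emph{Removing the output of spin 1.}
Apply Lemma \ref{lem:shift} with
\[
d_1(s)=0,\qquad \epsilon d_j(s)=(a_j\cdot Sa_1)\,\sigma_1(s)\quad(j\ge2),
\]
and define
\begin{gather*}
y(s)=\sum_{j\ge2}a_j\sigma_j(s),\qquad z(s)=\frac1\epsilon\sum_{j\ge2}a_j\tilde g_j(s),\\
u^k(s)=a_1\cdot S^ky(s),\qquad w(s)=a_1\cdot S^{-1}z(s).
\end{gather*}
For $j\ge2$ we have $X_j(s)=a_j\cdot Sy(s)+b_j(s)+\epsilon\tilde g_j(s)$.
Hence the paths of these spins, and also $y$ and $z$, are functions of $\mathcal F=(a_j,\omega_j,\tilde g_j)_{j\ge2}$.
Under $\tilde\Prb$, the four objects $\mathcal F,a_1,\omega_1,g_1$ are independent.
We have the exact identities
\begin{equation}
x_1^k=u^k+c_N^k\sigma_1,\qquad
L=\exp\bigl[\sigma_1\cdot w-\tfrac12(t+1)\kappa_N\bigr],
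\label{eq:exact}
\end{equation}
where $\sigma_1\cdot w=\sum_s\sigma_1(s)w(s)$ and
\[
c_N^k=a_1\cdot S^ka_1\to\alpha\delta_{k\equiv0},\qquad
\kappa_N=\frac1{\epsilon^2}\sum_{j\ge2}(a_j\cdot Sa_1)^2\to\kappa=\frac\alpha{\epsilon^2}.
\]
Both limits hold in probability by Chebyshev's inequality.
In $c_N^k$ the cycles contribute independently.
In $\kappa_N$, given $a_1$, the squares are independent with mean $(p-l)/N^2$ and variance $O(N^{-2})$.
Since $|d(s)|^2=\kappa_N$ depends only on $A$, (\ref{eq:contig}) shows that tightness and convergence in probability mean the same under $\Prb$ and $\tilde\Prb$.

\emph{The central limit theorem under $\tilde\Prb$.}
The vectors $y(s)$ and $z(s)$ differ from $A\sigma(s)$ and $Ag(s)/\epsilon$ by $-a_1\sigma_1(s)$ and $[Ad(s)-a_1g_1(s)]/\epsilon$.
In probability, these differences have norm $O(1)$, while the vectors have norm $O(\sqrt N)$.
Thus, up to errors that vanish in probability,
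\begin{equation}
\frac{y(s)\cdot S^ky(s')}N\simeq Q_k(s,s'),\quad
\frac{z(s')\cdot S^ky(s)}N\simeq K_k(s,s'),\quad
\frac{z(s)\cdot z(s')}N\simeq\kappa\delta_{ss'} .
\label{eq:gram}
\end{equation}
For the last relation, condition on $A$. The left side is then a Gaussian quadratic form with mean $\delta_{ss'}(N-1)(p-l)/(N\epsilon)^2$ and variance at most $2\|A\|^4/(N\epsilon^4)$.
Omitting site 1 from $F$ as well, we see that $\Theta_N$ is a function of $\mathcal F$ up to a vanishing error.

The largest components of $y(s)$ and $z(s)$ are $o(\sqrt N)$ in probability.
For $y$ this is (\ref{eq:small}).
For $z$ it follows from a union bound, since each component has fourth moment at most $3/\epsilon^4$.
Any fixed linear combination of the $u^k(s)$ and $w(s)$ therefore equals $a_1\cdot q$, where $q$ is a function of $\mathcal F$ with $|q|^2=O(N)$ and $\max_n|q_n|=o(\sqrt N)$ in probability. Then
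\[
\tilde\E[e^{ia_1\cdot q}\mid\mathcal F]=\prod_n\cos(q_n/\sqrt N)\simeq e^{-|q|^2/(2N)},
\]
and $|q|^2/N$ is given by (\ref{eq:gram}).

From any subsequence, choose a further one along which $\Theta_N$ converges in law under $\tilde\Prb$.
Call the limit $\Theta$, and keep the names $Q_k,K_k,F$ for its entries.
At this stage $\Theta$ may be random. Its matrices $K_k$ are strictly lower triangular.
We have shown that $(\Theta_N,u,w,\omega_1,g_1)$ converges in law under $\tilde\Prb$.
In the limit, $(\omega,g)$ is independent of $(\Theta,u,w)$. Given $\Theta$, the pair $(u,w)$ is centered Gaussian with
\begin{equation}
\langle u^j(u^k)^\dagger\rangle=Q_{k-j},\qquad
\langle u^kw^\dagger\rangle=K_{k+1},\qquad
\langle ww^\dagger\rangle=\kappa\mathbf 1,
\label{eq:cov}
\end{equation}
where $\langle\cdot\rangle$ denotes the average given $\Theta$.

\emph{Restoring the output of spin 1.}
For a path $\tau\in\{\pm1\}^{t+1}$, let $\chi_\tau(x)$ be the indicator that $\tau(0)=\sigma_1(0)$ and $\tau(s+1)=\sgn[x(s)+b_1(s)+\epsilon g_1(s)]$ for all $s<t$.
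The actual path $\sigma_1$ is the unique $\tau$ with $\chi_\tau(u^1+c_N^1\tau)=1$.
For bounded continuous $\Phi\ge0$, (\ref{eq:exact}) gives
\[
\E\,\Phi(\Theta_N,Z_1)=\sum_\tau\tilde\E\Bigl[\Phi\bigl(\Theta_N,\omega_1,g_1,\tau,(u^k+c_N^k\tau)_k\bigr)\,
\chi_\tau(u^1+c_N^1\tau)\,e^{\tau\cdot w-(t+1)\kappa_N/2}\Bigr].
\]
The discontinuities of $\chi_\tau$ have probability zero in the limit, because $g$ is an independent Gaussian vector.
By Fatou's lemma for convergence in law, the lower limit of the left side is at least the same sum evaluated on the limit variables.

Now complete the square.
By (\ref{eq:cov}), for fixed $\tau$ and $\Theta$, the weight $e^{\tau\cdot w-(t+1)\kappa/2}$ has mean one. It shifts the mean of $u^k$ by $K_{k+1}\tau$ and leaves the covariance unchanged. With
\begin{equation}
\Gamma_k=\alpha\delta_{k\equiv0}\mathbf 1+K_{k+1},
\label{eq:Gk}
\end{equation}
we obtain
\[
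\liminf\E\,\Phi(\Theta_N,Z_1)\ge
\E\sum_\tau\Phi\bigl(\Theta,\omega,g,\tau,(u^k+\Gamma_k\tau)_k\bigr)\,\chi_\tau(u^1+\Gamma_1\tau).
\]
Since $\Gamma_1$ is lower triangular, exactly one $\tau$ contributes, namely the solution $\sigma$ of
\begin{equation}
\sigma(s+1)=\sgn[x^1(s)+b(s)+\epsilon g(s)],\qquad x^k=u^k+\Gamma_k\sigma .
\label{eq:limit}
\end{equation}
The right side is thus $\E\,\Phi(\Theta,Z)$ with $Z=(\omega,g,\sigma,(x^k)_k)$.
Applying the inequality also to $\sup\Phi-\Phi$ proves that $(\Theta_N,Z_1)\to(\Theta,Z)$ in law under $\Prb$.

\subsection{Closing the equations}

By exchangeability, $\E[\psi(\Theta_N)\Theta_N]=\E[\psi(\Theta_N)\phi(Z_1)]$ for every bounded continuous $\psi$.
The $L^{3/2}$ bounds allow us to pass to the limit. Hence, almost surely,
\begin{equation}
\Theta=\langle\phi(Z)\rangle .
\label{eq:sum}
\end{equation}
Fix such a value of $\Theta$, and let $C$ and $G$ be the correlation and the response of the process (\ref{eq:limit}).
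Its path is a function of $\omega$ and of $\theta+u^1+\epsilon g$.
After averaging over $g$, it is a smooth function of $\theta+u^1$ with bounded derivatives.
Gaussian integration by parts therefore gives
\[
\langle\sigma g^\dagger\rangle=\epsilon G,\qquad \langle\sigma(u^k)^\dagger\rangle=GQ_{k-1}.
\]
Substituting $x^k=u^k+\Gamma_k\sigma$ in (\ref{eq:sum}), we find
\[
K_k=\epsilon^{-1}\langle x^kg^\dagger\rangle=\Gamma_kG,\qquad
Q_k=\langle\sigma(x^k)^\dagger\rangle=GQ_{k-1}+C\Gamma_k^\dagger .
\]
Together with (\ref{eq:Gk}), these are the recursions (\ref{eq:rec}).
Since $G$ is nilpotent, their iteration terminates:
\[
\Gamma_k=\alpha\sum_{n\equiv-k}G^n,\qquad
Q_0=\sum_{n\ge0}G^nC\,\Gamma_{-n}^\dagger=\alpha\sum_{n\equiv n'}G^nC(G^\dagger)^{n'} .
\]
So $\Gamma_1=\Gamma$, and $u^1$ has covariance $\alpha R$, with $\Gamma$ and $R$ as in (\ref{eq:ker}).
By the uniqueness in Lemma \ref{lem:eff}(a), with $m=m_\epsilon$ prescribed, (\ref{eq:limit}) is the effective process (\ref{eq:eff}) for almost every $\Theta$.
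In particular, (\ref{eq:sum}) gives $F=\av{f}_\epsilon$, which is not random.
The outcome is the same for every subsequence. The auxiliary network therefore satisfies
\begin{equation}
\frac1N\sum_if(\omega_i,\sigma_i)\to\av{f}_\epsilon\ \text{ in probability},\qquad
X_1(s)\to X(s)\ \text{ in law}.
\label{eq:auxlimit}
\end{equation}

\subsection{Removing the added noise}

Now write $\sigma^\epsilon$ for the network (\ref{eq:aux}) and $\sigma$ for the network (\ref{eq:dyn}), driven by the same data. Their total fields differ by
\begin{align*}
h_i(s)+T\zeta_i(s)-X_i(s)={}&\bigl[J(\sigma(s)-\sigma^\epsilon(s))\bigr]_i-\epsilon g_i(s)\\
&+\sum_\mu\xi_i^{1,\mu+1}\Bigl[\frac1N\,\xi^{1,\mu}\cdot\sigma^\epsilon(s)-\delta_{\mu\equiv s}\,m_\epsilon(s)\Bigr].
\end{align*}
The second line tends to zero in $L^1$, by (\ref{eq:auxlimit}) and Lemma \ref{lem:eff}(b).
Let $D_N(s)=\Prb(\sigma_1(s)\ne\sigma_1^\epsilon(s))$ and $D(s)=\limsup_ND_N(s)$.
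By exchangeability and the Cauchy--Schwarz inequality, the term containing $J$ has mean absolute value at most $2[D_N(s)\,\E\|J\|^2]^{1/2}$. Here $\E\|J\|^2$ is bounded by (\ref{eq:norm}).

The two updates of spin 1 can disagree only if $|X_1(s)|\le\delta$ or the total fields differ by more than $\delta$.
Equation (\ref{eq:auxlimit}), Lemma \ref{lem:eff}(c) and Markov's inequality give
\[
D(s+1)\le c\delta+\frac c\delta\bigl(\sqrt{D(s)}+\epsilon\bigr),\qquad D(0)=0,
\]
with $c$ independent of $\epsilon$ and $\delta$.
Letting first $\epsilon\to0$ and then $\delta\to0$, we see by induction that $D(s)\to0$ as $\epsilon\to0$. Consequently,
\[
\limsup_N\E\Bigl|\frac1N\sum_if(\omega_i,\sigma_i)-\av{f}_0\Bigr|
\le2\sup|f|\sum_sD(s)+\bigl|\av{f}_\epsilon-\av{f}_0\bigr| .
\]
By Lemma \ref{lem:eff}(a) the right side tends to zero with $\epsilon$, which proves (\ref{eq:lln}).

The limits of $m_N$ and $C_N$ are special cases. So is the vanishing of the other overlaps with cycle 1, by Lemma \ref{lem:eff}(b).
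The overlaps of the two networks differ by at most twice the fraction of disagreeing spins, so (\ref{eq:small}) also carries over.
Finally, for $T>0$, differentiating the density of $\theta_i(s')+T\zeta_i(s')$ gives
\[
G_N(s,s')=\E\Bigl[\frac{2\beta}N\sum_i\sigma_i(s)\tanh\zeta_i(s')\Bigm|\xi\Bigr],
\]
and in the same way $G(s,s')=2\beta\av{\sigma(s)\tanh\zeta(s')}$.
Thus $G_N\to G$ by (\ref{eq:lln}) and boundedness.
Continuity of $G$ at $T=0$ is part of Lemma \ref{lem:eff}(a).
This completes the proof of Theorem \ref{thm:dyn}.

\section{Comparison with the signal-to-noise analysis}\label{app:sn}

For the sign output function, the SCSNA equations of this model are \cite{mko}
\begin{gather*}
Y=\sgn(\xi m+\gamma Y+\varsigma z),\qquad m=\E[\xi Y],\qquad q=\E[Y^2],\qquad U=\varsigma^{-1}\E[zY],\\
\varsigma^2=\alpha q\,\frac{1-U^{2l}}{(1-U^2)(1-U^l)^2},\qquad
\gamma=\frac{\alpha U^{l-1}}{1-U^l},
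\end{gather*}
where $\xi$ is an unbiased sign and $z$ is an independent standard Gaussian variable.
They are quoted only for comparison.
The first is (\ref{eq:scalar}), with the value of $\gamma$ found in Theorem \ref{thm:stat}.
The Maxwell rule \cite{shiino} selects $Y=\sgn(\xi m+\varsigma z)$, for which
\[
q=1,\qquad \E[\xi Y]=\erf\Bigl(\frac m{\sqrt2\,\varsigma}\Bigr),\qquad
\E[zY]=\sqrt{\frac2\pi}\,e^{-m^2/(2\varsigma^2)} .
\]
With $\varsigma^2=\alpha\rho$, the SCSNA equations become exactly (\ref{eq:stat}).

\end{document}
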